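\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\mechp}{\mathcal{M}^P}
\newcommand{\mechg}{\mathcal{M}^{\gamma}}
\newcommand{\E}{\mathbb{E}}

\title{Universally Truthful and Approximately Egalitarian Mechanisms\\ for Submodular Dichotomous Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lotteries for allocating indivisible items to $n$ agents without money. For submodular valuations with dichotomous marginals, the fairest lottery is the \emph{egalitarian solution}. We ask how close one can get to it with a \emph{universally truthful} mechanism, in which an agent cannot gain by lying even if she knows the coin tosses. We show that it cannot be attained exactly, even for additive dichotomous valuations, which answers a question left open by Babaioff, Ezra and Feige. Their random priority mechanism may give an agent only an $O(1/\sqrt n)$ fraction of her egalitarian utility. We design a universally truthful mechanism that gives every agent an $\Omega(\gamma/\log^5 n)$ fraction in expectation, for any chosen $\gamma\in(0,1]$. Its allocation is always envy-free up to any item (EFX), and maximizes welfare with probability at least $1-\gamma$. In contrast, for dichotomous valuations with complements, no universally truthful mechanism guarantees more than an $O(1/\sqrt n)$ fraction.

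Our technique also applies to the assignment of single items under strict preferences. There we design a universally truthful mechanism, which may leave items unassigned, that gives every agent one of her $k$ best items with at least $\Omega(1/\log^5 n)$ times the probability that the probabilistic serial rule does, for every $k$. The main tool is a hat guessing strategy that resolves conflicts between agents so that whether an agent is served does not depend on what she asks for.
\end{abstract}

\section{Introduction}

When indivisible items are scarce and there is no money, some agents must leave empty-handed, and the usual way of treating them fairly is a lottery. A mechanism that uses a lottery can be truthful in two senses. It is \emph{truthful in expectation} if no lie increases the expected utility of the liar. It is \emph{universally truthful} if no lie helps for any outcome of the coin tosses. The second guarantee holds even if the lottery is drawn in public before the reports are made, and it leaves no agent with a reason to regret her report. We study how much fairness has to be given up in order to obtain it.

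Our setting is that of \emph{submodular dichotomous} valuations, in which every marginal value is 0 or 1. Here there is a canonical fair lottery, the \emph{egalitarian solution}, which makes expected utilities as equal as efficiency permits. It was introduced for matching problems by Bogomolnaia and Moulin~\cite{BM04}. Halpern, Procaccia, Psomas and Shah~\cite{HPPS20} and Aziz~\cite{Aziz20} implement it for additive dichotomous valuations, by mechanisms that are truthful in expectation. Babaioff, Ezra and Feige~\cite{BEF21} give a universally truthful mechanism for the whole submodular class, the \emph{random priority egalitarian} (RPE) mechanism. They observe that RPE does not implement the egalitarian solution, and leave open whether the mechanisms of~\cite{HPPS20,Aziz20} are universally truthful.

The difference between the two lotteries can be large.

\begin{example}\label{ex:hall}
There are $n=2N+1$ musicians and $N+1$ rehearsal rooms: a hall $g$ and studios $h_1,\ldots,h_N$. One musician, the organist, can use only the hall. The others form $N$ pairs, and each member of pair $k$ can use $h_k$ or the hall. Everyone can be served with probability at least $\frac12$: give the organist the hall and toss a coin for each studio. Under random priorities, however, the organist loses the hall whenever both members of some pair precede her. She is served with probability $O(1/\sqrt n)$.
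\end{example}

One might expect such a loss from every universally truthful mechanism, for the following heuristic reason. Whether an agent \emph{could} obtain the hall is determined by the coins and the reports of the others, and an agent who could obtain it must be served whenever she lists it. Any agent might turn out to be the organist, so every agent needs this right with some probability $\delta$. If the rights were granted independently, both members of about $\delta^2N$ pairs would have them. Only one such pair can be accommodated, so $\delta=O(1/\sqrt n)$. To do better, the mechanism must keep partners from having the right together, although it decides on each agent without knowing who her partner is. We show that this can be done.

\subsection{Our Contribution and Techniques}

Formal definitions appear in Section~\ref{sec:model}. There are $n\ge2$ agents, $x_i$ denotes the expected utility of agent $i$ in the egalitarian solution, and logarithms are in base 2. We begin with the limits of exact implementation and of priority mechanisms.

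\begin{theorem}\label{thm:exact}
There is a constant $\alpha<1$ such that, with at least 25 agents and 12 items, no universally truthful mechanism for additive dichotomous valuations guarantees every agent $i$ an expected utility of $\alpha x_i$.
\end{theorem}

In particular, the mechanisms of~\cite{HPPS20,Aziz20} are not universally truthful, and no other rounding of their fractional allocation is.

\begin{proposition}\label{pro:rpe}
For every odd $n\ge3$ there are additive dichotomous valuations for which $x_i\ge\frac12$ for all $i$, but RPE gives some agent an expected utility of at most $2/\sqrt n$. The same holds for every distribution over priority orders that is independent of the reports.
\end{proposition}

Our first main result reduces the loss from polynomial to polylogarithmic.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that for every $\gamma\in(0,1]$ there is a mechanism $\mechg$ with the following properties when agents have submodular dichotomous valuations:
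\begin{enumerate}
\item It is universally truthful.
\item When agents are truthful, every agent $i$ has expected utility at least $c\gamma x_i/\log^5 n$.
\item When agents are truthful, every realized allocation is EFX and gives every agent $i$ at least $\lfloor x_i\rfloor$ and at least half of her maximin share (all of it if valuations are additive).
\item With probability at least $1-\gamma$ the allocation is that of RPE, and hence is Lorenz dominating and maximizes welfare for the reported valuations.
\item If valuations have succinct representations, it runs in expected polynomial time.
\end{enumerate}
\end{theorem}

Some restriction on the valuations is necessary. With complements, the heuristic argument above can be made rigorous.

\begin{theorem}\label{thm:complements}
Let there be $n\ge4$ agents and $n^4+1$ items. For every universally truthful mechanism for general dichotomous valuations, there are valuations for which $x_i\ge\frac12$ for all $i$, but some agent has expected utility at most $6/\sqrt n$.
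\end{theorem}

The core of $\mechg$ is a mechanism for assigning single items, which we call the \emph{parity mechanism} $\mechp$. It does not need agents to be indifferent among the items that they desire. For strict preferences, the counterpart of the egalitarian solution is the \emph{probabilistic serial} (PS) rule~\cite{BM01}, which is not even truthful in expectation. Random serial dictatorship is universally truthful, but it falls short of PS by a factor of $\Omega(\sqrt n)$ in Example~\ref{ex:hall}, if the pairs prefer their studios to the hall. Our second main result approximates PS for every agent and every rank.

\begin{theorem}\label{thm:ps}
There is a constant $c>0$ for which the following holds. When every agent needs a single item and has a strict ranking of her acceptable items, $\mechp$ has the following properties:
\begin{enumerate}
\item It is universally truthful.
\item When agents are truthful, for every agent and every $k$, the probability that she gets one of her $k$ best acceptable items is at least $c/\log^5 n$ times this probability under PS.
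\item It runs in expected polynomial time.
\end{enumerate}
\end{theorem}

The parity mechanism has two components.

{\bf Selecting agents independently of their claims.} Suppose that every agent claims one item, and that no item has more than $K$ claims. We color the agents with $O(K^2\log n)$ colors, so that the color of an agent depends only on the claims of the \emph{other} agents, and yet agents with the same claim have different colors. Serving a random color class is then feasible, and no agent can affect whether she is served. A color consists of two checksums and the sign of a permutation. If two agents with the same claim agree on both checksums, then their permutations differ by one transposition.

{\bf Spreading the claims.} To make $K$ logarithmic, every agent makes her claim from a random set of items that is offered to her. The probabilities of the offers are learned from $O(\log^2n)$ polls of agents who will not be served. A potential function argument shows that an item that lasts long under PS ends up being offered to everyone.

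{\bf What is not achieved.} The mechanism $\mechp$ may leave desired items unassigned. Consequently, unlike RPE, $\mechg$ may fail to maximize welfare, with probability at most $\gamma$. We also do not claim that it is envy-free ex-ante. Our constants are large, so the improvement over random priorities is asymptotic. We do not know whether a constant fraction of $x_i$ can be guaranteed, or whether a polylogarithmic loss is compatible with always maximizing welfare.

\subsection{Related Work}

{\bf Dichotomous preferences:} The egalitarian solution is the lexicographically optimal base of a polymatroid~\cite{Fujishige80,DR89}. Its incentive properties in expectation are studied in~\cite{BM04,KPS18,Ortega20,HPPS20,Aziz20}. Katta and Sethuraman~\cite{KS06} give a common generalization of PS and the egalitarian solution for matching. The deterministic mechanism of~\cite{BEF21} is weakly group strategyproof~\cite{BV22}, and for additive dichotomous valuations the maximum Nash welfare rule is characterized in~\cite{BST26}. We use the mechanism of~\cite{BEF21} as a black box.

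{\bf Random assignment:} PS and random serial dictatorship become equivalent when the number of copies of every item grows~\cite{CK10}. Nguyen, Teytelboym and Vardi~\cite{NTV25} implement PS approximately, with strong incentive properties, in large markets. We make no assumption on the size of the market. Abebe, Cole, Gkatzelis and Hartline~\cite{ACGH20} approximate the Nash bargaining utility of every agent by a mechanism that is truthful in expectation. We know of no earlier universally truthful mechanism that approximates PS or the egalitarian solution, for every agent and in the worst case, within a factor of $o(\sqrt n)$.

{\bf Notions of truthfulness:} Pycia and \"Unver~\cite{PU15} ask when a random mechanism decomposes into deterministic ones with the same properties. With money, the limits of universal truthfulness are studied for multi-unit auctions~\cite{DD09} and scheduling~\cite{ACKKS26}. Recent mechanisms that approximate the maximin share for additive valuations~\cite{BFM26,MTW26} are truthful in expectation.

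{\bf Techniques:} Hat guessing was used in mechanism design by Aggarwal et al.~\cite{AFGHIS05}, to derandomize auctions. Checksums and signs of permutations are folklore devices in hat puzzles, and we combine them with perfect hashing~\cite{FKS84}. Learning from a sample of the agents goes back to~\cite{GHW01}. Our update of item weights resembles the proportional allocation algorithm of~\cite{AZM18}. Example~\ref{ex:hall} is a variant of an example from the matroid secretary problem~\cite{BIK07}.

\section{Model and Preliminaries}\label{sec:model}

There is a finite set $M$ of items and a set $V=[n]$ of agents. For a vector $u$ and a set $S$ we write $u(S)=\sum_{i\in S}u_i$.

\subsection{Valuations and Allocations}

Agent $i$ has a valuation $f_i$ with $f_i(\emptyset)=0$. It is \emph{dichotomous} if $f_i(S\cup\{g\})-f_i(S)\in\{0,1\}$ for all $S$ and $g$. The submodular dichotomous valuations are exactly the matroid rank functions (MRFs). We write $D_i=\{g: f_i(\{g\})=1\}$. An MRF $f_i$ vanishes on sets disjoint from $D_i$. A representation of an MRF is \emph{succinct} if it can be verified and evaluated in polynomial time.

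An \emph{allocation} $A$ consists of disjoint sets $A_1,\ldots,A_n\subseteq M$, and its \emph{welfare} is $\sum_if_i(A_i)$. For MRFs, it is \emph{non-redundant} if $f_i(A_i)=|A_i|$ for all $i$.

In the \emph{assignment setting}, every agent receives at most one item. Agent $i$ has a set $D_i$ of acceptable items and a weak order $\succeq_i$ on $D_i$. Acceptable items are better than nothing, and other items are not.

\subsection{Fairness}

An allocation is \emph{EFX} if $f_i(A_i)\ge f_i(A_j\setminus\{g\})$ for all $i,j$ and $g\in A_j$. The \emph{maximin share} of $i$ is the largest $t$ such that $M$ can be partitioned into $n$ sets, each worth at least $t$ to her. An allocation is \emph{Lorenz dominating} if, for every $k$, it maximizes the sum of the $k$ smallest utilities among all allocations.

The \emph{egalitarian solution} $x$ is the vector of expected utilities that, among all lotteries over allocations, maximizes the smallest entry, then the second smallest, and so on. It is unique by convexity, and it is Pareto optimal.

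In the assignment setting, an \emph{eating schedule} consists of \emph{closing times} $t_g\in[0,1]$ and piecewise constant rates $y_{jg}(\theta)\ge0$, for $\theta\in[0,1)$, that satisfy the following conditions.
\begin{itemize}
\item If $y_{jg}(\theta)>0$, then $g$ is a most preferred item of $j$ in $\{h\in D_j:t_h>\theta\}$. If this set is nonempty, then $\sum_gy_{jg}(\theta)=1$.
\item At most one unit of every item is eaten: $\sum_j\int_0^1y_{jg}(\theta)\,d\theta\le1$.
\end{itemize}
For strict preferences, PS is the schedule in which an item closes when it is fully eaten, or at time 1 if it never is. The amounts eaten are the assignment probabilities.

\subsection{Mechanisms}

A deterministic mechanism is \emph{truthful} if, whatever the others report, no report gives an agent an outcome that she strictly prefers to the outcome of her true report. A randomized mechanism is \emph{universally truthful} if it is a distribution, independent of the reports, over deterministic truthful mechanisms. We rely on the following result.

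\begin{theorem}[\cite{BEF21}]\label{thm:pe}
For MRF valuations and every priority order, the deterministic \emph{prioritized egalitarian} (PE) mechanism is truthful. Its allocation is non-redundant, Lorenz dominating and EFX, and gives every agent half of her maximin share (all of it if valuations are additive). The allocation remains Lorenz dominating if, for every $k$, one adds $k/n^2$ to the utility of the $k$th agent in the order. For succinct representations, PE runs in polynomial time.
\end{theorem}

RPE is PE with a uniformly random priority order.

\section{Assigning Single Items}\label{sec:assign}

In this section we work in the assignment setting, and prove the following theorem.

\begin{theorem}\label{thm:menu}
There are a constant $c>0$ and a mechanism $\mechp$ for the assignment setting with the following properties:
\begin{enumerate}
\item Every agent has a \emph{menu}, which is a set of items determined by the coin tosses and the reports of the other agents. She receives a most preferred acceptable item of her menu, according to her report, or nothing if there is none. Hence $\mechp$ is universally truthful.
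\item For every eating schedule for the reported preferences, every item $g$ with $t_g\ge1/n$ and every agent $i$, the menu of $i$ contains $g$ with probability at least $c\,t_g/\log^5n$.
\item It runs in expected polynomial time.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ps} follows. Under PS no item closes before time $1/n$. If $U$ is the set of the $k$ best acceptable items of an agent, then she eats from $U$ exactly until time $\max_{g\in U}t_g$. Under $\mechp$ she receives an item of $U$ whenever her menu contains an item that attains this maximum.

\subsection{A Hat Guessing Lemma}

Let $E\subseteq V$, and suppose that every agent of $E$ wears a \emph{hat} from a totally ordered set. Agent $i$ sees all hats but her own. The \emph{classes seen by $i$} are the parts of the partition of $E\setminus\{i\}$ according to hats.

Fix functions $\eta_0,\ldots,\eta_{T-1}:V\to\{0,\ldots,Q-1\}$. A set $C\subseteq V$ is \emph{separated} if one of these functions is injective on $C$. In this case let $\kappa(C)$ be the smallest index of such a function. Agent $i$ \emph{abstains} if she sees a class that is not separated. Otherwise her \emph{color} consists of three components, in which $C$ ranges over the classes that she sees:
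\begin{enumerate}
\item The sum $\sum_C\kappa(C)$ modulo $T$.
\item The sum $\sum_C\sum_{j\in C}\eta_{\kappa(C)}(j)$ modulo $Q$.
\item The sign of the following ordering of $E$, relative to the increasing one. Agent $i$ comes first. The classes follow in the order of their hats, and each class $C$ is sorted by $\eta_{\kappa(C)}$.
\end{enumerate}
There are $2TQ$ colors. Neither the color of an agent nor her abstention depends on her own hat.

\begin{lemma}\label{lem:hats}
Two agents who wear the same hat and do not abstain have different colors.
\end{lemma}

\begin{proof}
Let $i$ and $j$ be the two agents, and let $C$ be the set of all agents who wear their hat. They see the same classes, except that $i$ sees $C\setminus\{i\}$ where $j$ sees $C\setminus\{j\}$. Suppose that they agree on the first two components. By the first, $\kappa(C\setminus\{i\})=\kappa(C\setminus\{j\})$. Call this index $k$. By the second, $\eta_k(j)=\eta_k(i)$. Hence, when these two classes are sorted by $\eta_k$, the position of $j$ in $C\setminus\{i\}$ is the position of $i$ in $C\setminus\{j\}$, and all other members keep their positions. The two orderings of $E$ therefore differ by the transposition of $i$ and $j$, and have opposite signs.
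\end{proof}

\subsection{The Parity Mechanism}

Given positive weights $w=(w_g)_{g\in M}$, the \emph{offer} and the \emph{claim} of agent $j$ are generated as follows. Draw $\xi_{jg}$ uniformly from $[0,1]$, independently for every item $g$. Her offer is $O_j=\{g:\xi_{jg}\le w_g\}$. Her claim is a most preferred item of $O_j\cap D_j$, with ties broken in favor of the smallest ratio $\xi_{jg}/w_g$, and then by a fixed order. If $O_j\cap D_j$ is empty she has no claim. Claims are computed by the mechanism from the reports.

We use the parameters
\[
L=\lceil\log n\rceil+2,\quad R=4L^2,\quad a=36L,\quad K=24a,\quad T=2L,\quad Q=K^2 .
\]
Note that $L\ge3$ and $n\le2^L/4$. The mechanism $\mechp$ is as follows.
\begin{enumerate}
\item Let $\lambda=0$ with probability $\frac12$, and otherwise draw $\lambda$ uniformly from $\{1,\ldots,L\}$. Set $p=2^{-\lambda}/(2R)$, and set $w_g=2^{-L}$ for every item $g$.
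\item Hold $R$ \emph{polls}, each with fresh randomness. In a poll, every agent is polled independently with probability $p$, and claims are generated for the polled agents using the current weights. Then the weight of every item with fewer than $a$ claims is doubled.
\item Mark every agent independently with probability $p$. The set $E$ of \emph{contestants} consists of the marked agents who were never polled. Generate offers and claims for them using the final weights.
\item The hat of a contestant is her claim, or a private dummy hat if she has no claim. The order on hats is fixed in advance. Draw the functions $\eta_0,\ldots,\eta_{T-1}$ and one color, independently and uniformly. A contestant is \emph{selected} if she does not abstain and has this color.
\item Every selected contestant receives her claim, if she has one. The others receive nothing.
\end{enumerate}

By Lemma~\ref{lem:hats}, no item is given to two agents. Define the menu of a selected contestant to be her offer, and the menu of every other agent to be empty.

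\begin{proposition}\label{pro:truthful}
For fixed coin tosses, the menu of an agent does not depend on her report.
\end{proposition}

\begin{proof}
The set $E$ is determined by the coins. A contestant $i$ is never polled, so her report does not affect the weights. Hence it affects neither $O_i$ nor the hats of the other contestants. These hats and the coins determine whether she is selected.
\end{proof}

\subsection{Analysis of the Polls}

Let $\pi_j(g\mid w)$ be the probability that agent $j$ claims $g$ under weights $w$. The \emph{load} of $g$ is $\ell_g=\sum_{j\in V}\pi_j(g\mid w)$. The loads sum to at most $n$.

\begin{lemma}\label{lem:claims}
The following hold for every agent $j$ and item $g\in D_j$.
\begin{enumerate}
\item If $w'\ge w$ in every coordinate, then $\pi_j(g\mid w')\le\frac{w'_g}{w_g}\,\pi_j(g\mid w)$.
\item $\pi_j(g\mid w)\le w_g$, and $\pi_j(g\mid w)\le w_g/w_h$ for every $h\in D_j$ with $h\succeq_jg$.
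\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $\rho_h=\xi_{jh}/w_h$ is uniform on $[0,1/w_h]$, and $h$ is offered when $\rho_h\le1$. Thus
\[
\pi_j(g\mid w)=w_g\int_0^{\min\{1,1/w_g\}}\prod_{h\succ_jg}\Pr[\rho_h>1]\prod_{h\sim_jg,\ h\ne g}\Pr[\rho_h>s]\;ds .
\]
The integral is at most 1 and is non-increasing in every weight. This gives the first two bounds. The last bound is trivial for $h=g$. For $h\ne g$, claiming $g$ implies $\rho_g\le\rho_h\le1/w_h$, and $\Pr[\rho_g\le1/w_h]\le w_g/w_h$.
\end{proof}

We use two Chernoff bounds for a sum $X$ of independent indicators. The first is $\Pr[X\le\E[X]/2]\le e^{-\E[X]/8}$. The second is $\Pr[X\ge b]\le(e\E[X]/b)^b$, which implies
\begin{equation}\label{eq:chernoff}
\Pr[X\ge b]\le\E[X]\cdot2^{-b}\qquad\text{whenever }b\ge6\text{ and }b\ge6\E[X].
\end{equation}
Call a poll \emph{accurate} if, in terms of the loads at its beginning, it doubles the weight of every item with $p\ell_g\le a/6$, and of no item with $p\ell_g\ge2a$.

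\begin{lemma}\label{lem:accurate}
For every value of $\lambda$, all polls are accurate with probability at least $0.99$. If they are, then the final loads satisfy $p\ell_g\le4a$ for all $g$.
\end{lemma}

\begin{proof}
Given the earlier polls, the number of claims on $g$ in a poll is a sum of independent indicators with mean $p\ell_g$. By~\eqref{eq:chernoff}, the probability that some item with $p\ell_g\le a/6$ gets $a$ or more claims is at most $n2^{-a}$. At most $n$ items have $p\ell_g\ge2a$, and each of them gets fewer than $a$ claims with probability at most $e^{-a/4}$. So some poll is inaccurate with probability at most $Rn(2^{-36L}+e^{-9L})\le2^{-6L}<0.01$.

Initially $\ell_g\le n2^{-L}\le1$. By Lemma~\ref{lem:claims}, a poll at most doubles the load of an item whose weight it doubles, and does not increase any other load. Accurate polls therefore maintain $p\ell_g\le4a$.
\end{proof}

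The next lemma shows that this bound on the loads is achieved without withholding the items that close late.

\begin{lemma}\label{lem:weights}
Fix an eating schedule and an item $g^*$ with $t_{g^*}\ge p$. If all polls are accurate, then the final weight of $g^*$ is at least 1.
\end{lemma}

\begin{proof}
Let $\tau=t_{g^*}$. For $g\ne g^*$ let $\mu_g$ be the amount of $g$ that is eaten, and let $\mu_{g^*}=1$. Then $\mu_g\le1$ for all $g$, and $\sum_g\mu_g\le n+1\le2^{L-1}$. Define
\[
\varphi(\theta)=2^{L(\min\{\theta,\tau\}/\tau-1)},\qquad \psi_g=\mu_g\,\varphi(t_g)\,w_g^{-1/L},\qquad \Psi=\sum_g\psi_g .
\]
The function $\varphi$ is non-decreasing, with $\varphi(0)=2^{-L}$, $\varphi(\tau)=1$ and $\varphi'\le\frac L\tau\varphi$. Since weights never decrease, $w_g^{-1/L}\le2$ at all times. We first show that at all times
\begin{equation}\label{eq:average}
\sum_g\ell_g\psi_g\le\frac{2L}{\tau}\,\Psi+\frac12 .
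\end{equation}

Fix an agent $j$ and a time $\theta$. Write $\pi_g=\pi_j(g\mid w)$ and $G=\{g\in D_j:t_g>\theta\}$. Let $h$ be an item that $j$ eats at time $\theta$. Then $h\succeq_jg$ for every $g\in G$, so $w_g\ge\pi_gw_h$ by Lemma~\ref{lem:claims}. Using H\"older's inequality,
\[
\sum_{g\in G}\mu_g\pi_gw_g^{-1/L}\le w_h^{-1/L}\sum_{g}\mu_g\pi_g^{1-1/L}\le w_h^{-1/L}\Big(\sum_g\mu_g\Big)^{1/L}\Big(\sum_g\mu_g\pi_g\Big)^{1-1/L}\le2w_h^{-1/L}.
\]
Averaging over the items that $j$ eats at time $\theta$ gives
\[
\sum_{g:\,t_g>\theta}\mu_g\,\pi_j(g\mid w)\,w_g^{-1/L}\le2\sum_hy_{jh}(\theta)\,w_h^{-1/L}.
\]
This also holds if $G$ is empty, as then the left side is 0. Multiply by $\varphi'(\theta)$, integrate over $\theta\in[0,1)$ and sum over $j$. If $y_{jh}(\theta)>0$ then $\theta<t_h$, and hence $\varphi'(\theta)\le\frac L\tau\varphi(t_h)$. As at most $\mu_h$ of item $h$ is eaten, we obtain
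\[
\sum_g\ell_g\,\mu_g\,w_g^{-1/L}\big(\varphi(t_g)-\varphi(0)\big)\le\frac{2L}\tau\sum_h\mu_h\,\varphi(t_h)\,w_h^{-1/L}=\frac{2L}\tau\,\Psi .
\]
The terms with $\varphi(0)$ add up to at most $2n2^{-L}\le\frac12$. This proves~\eqref{eq:average}.

Suppose now that the final weight of $g^*$ is less than 1. Then $\Psi\ge\psi_{g^*}>1$ at all times, and~\eqref{eq:average} gives $\sum_g\ell_g\psi_g\le\frac{3L}\tau\Psi$. In an accurate poll, an item whose weight is not doubled has $\ell_g>\frac a{6p}\ge\frac{6L}\tau$. Such items therefore account for at most half of $\Psi$. For every other item, $\psi_g$ is multiplied by $2^{-1/L}\le1-\frac1{2L}$. So every poll multiplies $\Psi$ by at most $1-\frac1{4L}$. Initially $\Psi\le2\sum_g\mu_g\le2^L$. After $R=4L^2$ polls we have $\Psi\le2^Le^{-L}<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
Item 1 follows from Lemma~\ref{lem:hats} and Proposition~\ref{pro:truthful}. For item 3, the weights are powers of two with $O(\log^2n)$ bits. The numbers $\xi_{jg}$ are used only in comparisons, so their bits can be drawn as needed.

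For item 2, let $\lambda$ be the smallest value for which $p\le t_g$. It exists because $t_g\ge1/n$. If $\lambda=0$ then $\Pr[\lambda]\cdot p=\frac1{16L^2}$. Otherwise $p>t_g/2$, and $\Pr[\lambda]\cdot p\ge\frac{t_g}{4L}$. In both cases, with probability at least $\frac{t_g}{16L^2}$ this $\lambda$ is drawn and agent $i$ is marked. Condition on this event, and consider four ways to fail.
\begin{itemize}
\item Agent $i$ is polled. This has probability at most $Rp\le\frac12$.
\item Some poll is inaccurate. This has probability at most $0.01$.
\item The polls are accurate, but some item is claimed by $K$ or more contestants other than $i$. Given the polls, the number of such claims on an item $h$ is a sum of independent indicators with mean at most $p\ell_h\le4a=K/6$. By~\eqref{eq:chernoff}, this failure has probability at most $n2^{-K}<0.01$.
\item Agent $i$ is a contestant and sees only classes with fewer than $K$ members, but she abstains. A random function with $K^2$ values is injective on such a class with probability at least $\frac12$. So this has probability at most $n2^{-T}\le\frac1{32}$.
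\end{itemize}
With probability at least $0.4$ none of these occurs. Then $i$ is a contestant who does not abstain, and $g\in O_i$ because $w_g\ge1$ by Lemma~\ref{lem:weights}. Independently of all this, her color is drawn with probability $\frac1{2TQ}$. Altogether, her menu contains $g$ with probability at least
\[
\frac{t_g}{16L^2}\cdot\frac{0.4}{2TQ}=\Omega\Big(\frac{t_g}{\log^5n}\Big).\qedhere
\]
\end{proof}

\section{Submodular Dichotomous Valuations}\label{sec:mrf}

In this section we prove Theorem~\ref{thm:main}. PE already treats an agent well if $x_i\ge1$. The remaining agents compete among themselves for single items, and we can serve them using $\mechp$.

\subsection{Poor and Rich Agents}

Consider the bipartite graph that joins every agent $i$ to the items of $D_i$. Call an agent \emph{poor} if some maximum matching leaves her unmatched, and \emph{rich} otherwise. Let $Z$ be the union of the sets $D_i$ of the poor agents. The next lemma follows from standard properties of polymatroids and matchings, and is proved in Appendix~\ref{app:structure}. Its first item is a known proximity bound (see~\cite{FM23}).

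\begin{lemma}\label{lem:structure}
For MRF valuations and a non-redundant Lorenz dominating allocation $A$:
\begin{enumerate}
\item $f_i(A_i)\ge\lfloor x_i\rfloor$ for every agent $i$.
\item Agent $i$ is poor if and only if $x_i<1$.
\item Picking any one item from every nonempty bundle of $A$ gives a maximum matching. No rich agent holds an item of $Z$, and $|Z|<n$.
\item If every agent $i$ is indifferent among the items of $D_i$, there is an eating schedule in which every agent with $x_i>0$ has an item $g\in D_i$ with $t_g=\min\{x_i,1\}\ge1/n$.
\end{enumerate}
\end{lemma}

\subsection{The Mechanism}

The mechanism $\mechg$ is as follows.
\begin{enumerate}
\item Run RPE on the reports, obtaining an allocation $A$. With probability $1-\gamma$, output $A$.
\item Otherwise, run $\mechp$ on all agents and items, with every agent $i$ indifferent among the items of $D_i$. Give every rich agent her bundle in $A$, and every poor agent her outcome in $\mechp$.
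\end{enumerate}
In the second step poor agents receive only items of $Z$, and rich agents receive none. So the output is an allocation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For item 1, fix the coin tosses and the reports of all agents other than $i$. If the mechanism stops in the first step, truthfulness is that of PE. Otherwise, let $f_i$ be the true valuation and let $f'_i$ be another report.

Suppose that $i$ is poor under $f'_i$. Then she receives at most one item, from her menu, and we may assume that this item is in $D_i$. If she is poor under $f_i$, she has the same menu and receives an item of $D_i$. If she is rich under $f_i$, her utility is at least 1 by Lemma~\ref{lem:structure}. In neither case does she gain.

Suppose that $i$ is rich under $f'_i$, and let $A'$ be the allocation of PE for this report. If she is also rich under $f_i$, she does not gain because PE is truthful. If she is poor under $f_i$, we claim that $A'_i\cap D_i=\emptyset$, so that the lie gives her utility 0. Let $\nu_{-i}$ be the size of a maximum matching of the other agents, and suppose that $g\in A'_i\cap D_i$. Pick $g$ from $A'_i$, and one item from every other nonempty bundle of $A'$. By Lemma~\ref{lem:structure} this is a maximum matching under $f'_i$. As $i$ is rich under $f'_i$, its size is $\nu_{-i}+1$. But it is also a matching under $f_i$, so $i$ is rich under $f_i$, a contradiction.

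For item 2, a rich agent always receives at least $\lfloor x_i\rfloor\ge x_i/2$. A poor agent with $x_i>0$ has an item $g\in D_i$ with $t_g=x_i\ge1/n$ in the schedule of Lemma~\ref{lem:structure}. By Theorem~\ref{thm:menu}, with probability $\Omega(\gamma x_i/\log^5n)$ the second step is run and her menu contains $g$. Her utility is then 1.

For item 3, the allocation $A$ has all the stated properties by Theorem~\ref{thm:pe} and Lemma~\ref{lem:structure}. Consider the second step. Rich agents keep their bundles, and with them their share guarantees and the EFX condition among themselves. A poor agent holds at most one item, so the EFX condition towards her is trivial. She values the bundles of rich agents at 0. Moreover $\lfloor x_i\rfloor=0$, and her maximin share is 0 because $|D_i|\le|Z|<n$.

Item 4 holds by construction. Item 5 follows from Theorems~\ref{thm:pe} and~\ref{thm:menu}, since the poor agents can be found by $n+1$ maximum matching computations.
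\end{proof}

\appendix

\section{Missing Proof from Section~\ref{sec:mrf}}\label{app:structure}

Let $W(S)$ be the maximum welfare that the agents of $S$ can attain. This function is monotone, integral and submodular~\cite{BEF21}. By the matroid union theorem, $W(S)=\min_{X\subseteq M}\big(|M\setminus X|+\sum_{i\in S}f_i(X)\big)$. Applying the same theorem to the truncations $\min\{f_i,u_i\}$ shows that an integer vector $u$ is the utility vector of an allocation if and only if it lies in the polymatroid
\[
P=\{u\ge0:\ u(S)\le W(S)\text{ for all }S\subseteq V\}.
\]
We use the following standard facts (see~\cite{Schrijver03}). Both $P$ and $P\cap[0,1]^V$ have integral vertices, so $P$ is the set of expected utility vectors. For $u\in P$, call $S$ \emph{tight} if $u(S)=W(S)$. Tight sets are closed under union and intersection. If $u$ is Pareto optimal, every agent $i$ lies in a smallest tight set $T_u(i)$. For every other $j\in T_u(i)$, one can move a positive amount from $u_j$ to $u_i$ and stay in $P$. If $u$ is integral, one can move a whole unit.

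\begin{proof}[Proof of Lemma~\ref{lem:structure}]
By the definition of $x$, every $j\in T_x(i)$ has $x_j\le x_i$. Hence all sets of the form $\{j:x_j<s\}$ or $\{j:x_j\le s\}$ are tight for $x$.

{\bf Item 1.} Let $u$ be the utility vector of $A$, and suppose that $u_i+1\le x_i$. Let $U=T_u(i)$ and $B=\{j:x_j<x_i\}$. By Lorenz domination, $u_j\le u_i+1$ for all $j\in U$. So $u_j\le x_i\le x_j$ on $U\setminus B$, and the first inequality is strict for $j=i$. This contradicts\[
x(U\setminus B)\le W(U\cup B)-W(B)\le W(U)-W(U\cap B)\le u(U\setminus B).
\]

{\bf Item 2.} Let $S=\{j:x_j<1\}$ and $\bar x_j=\min\{x_j,1\}$. As $\bar x\in P\cap[0,1]^V$, there is a lottery over matchings that matches every agent $j$ with probability $\bar x_j$. Since $S$ is tight, its expected size is $W(S)+|V\setminus S|$. No matching covers more than $W(S)$ agents of $S$. Hence the lottery uses only maximum matchings, and every maximum matching covers all of $V\setminus S$ and exactly $W(S)$ agents of $S$. It follows that $S$ is the set of poor agents.

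{\bf Item 3.} Consider the subgraph induced by $S$ and $Z$. Its maximum matchings have size $W(S)$, and each agent of $S$ is missed by one of them. By K\H{o}nig's theorem, a minimum vertex cover has size $W(S)$, and its vertices are covered by every maximum matching. So it contains no agent, and must equal $Z$. Thus $|Z|=W(S)=x(S)<n$, and every maximum matching of the whole graph matches all of $Z$ to poor agents.

A Lorenz dominating allocation minimizes the number of agents with utility 0. So picking any one item from every nonempty bundle of $A$ gives a maximum matching. If a rich agent held an item of $Z$, picking this item would contradict the previous paragraph.

{\bf Item 4.} Let $z_{jg}$ be the probability that the lottery of item 2 matches $j$ to $g$. Let $t_g=\min\{\bar x_k:g\in D_k\}$, and let $t_g=1$ if no agent desires $g$. We claim that $z_{jg}>0$ implies $t_g=\bar x_j$. Otherwise there is an agent $k$ with $g\in D_k$ and $x_k<\bar x_j\le1$. Moving a little of $g$ from $j$ to $k$ gives another fractional matching, and hence a vector in $P$. In this vector the tight set $\{k':x_{k'}\le x_k\}$ gets more than it does under $x$, which is impossible.

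Consequently, if $x_j>0$ then $\max_{g\in D_j}t_g=\bar x_j$. Let such an agent $j$ eat every item $g$ at rate $z_{jg}/\bar x_j$ until time $\bar x_j$. Giving all items to a uniformly random agent gives expected utility at least $1/n$ to every agent with $D_j\neq\emptyset$, so all these agents have $x_j\ge1/n$. The other agents eat nothing. This is an eating schedule with the required property.
\end{proof}

\section{Impossibility Results}

\subsection{The Egalitarian Solution Is Not Universally Truthful}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It suffices to consider exactly 25 agents and 12 items, as further agents may desire nothing and further items may be desired by no one. There are finitely many deterministic mechanisms for this domain, so the universally truthful mechanisms form a compact set. If every $\alpha<1$ could be guaranteed, then so could $\alpha=1$. By Pareto optimality, the expected utilities would then always equal $x$. We show that this is impossible.

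Let the items be $b,z,z',a_1,\ldots,a_9$. One agent desires only $b$, five agents desire $\{z,z'\}$, and for every $k$ two agents desire only $a_k$. The remaining agent $i$ desires a set $D$. For $k\ne l$, her egalitarian utility is as follows.
\[
\begin{array}{c|ccccccc}
D&\{a_k\}&\{z\}&\{z,a_k\}&\{a_k,a_l\}&\{z,a_k,a_l\}&\{b\}&M\\ \hline
x_i&1/3&1/3&3/8&2/5&2/5&1/2&1/2
\end{array}
\]
In the first six cases, the agents in the connected component of $i$ share its items equally. In the last case, the five agents who desire $\{z,z'\}$ get $\frac25$ each, and the other 20 agents share 10 items equally.

For a deterministic truthful mechanism, let $u(D)$ be the utility of $i$ when she desires and reports $D$. By truthfulness $u$ is monotone, and if $u(D)\ge1$ then $u(\{g\})=1$ for some $g\in D$. Now draw the mechanism from the distribution. As $\E[u(M)]=\E[u(\{b\})]$, almost surely $u(M)=u(\{b\})\le1$. Therefore $u(D)$ is the indicator that $D$ meets the random set $O=\{g:u(\{g\})=1\}$.

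Let $F_k$ be the event that $z\in O$ and $a_k\notin O$. By the table,
\[
\Pr[F_k]=\tfrac38-\tfrac13=\tfrac1{24},\qquad\Pr[F_k\cap F_l]=\tfrac25-\tfrac25=0 .
\]
Hence $\Pr[z\in O]\ge\frac9{24}$, whereas the table gives $\Pr[z\in O]=\frac8{24}$.
\end{proof}

\subsection{Random Priorities}

\begin{proof}[Proof of Proposition~\ref{pro:rpe}]
Take Example~\ref{ex:hall} with additive dichotomous valuations. Suppose that both members of some pair precede the organist, and that PE gives her the hall. One member of this pair has nothing, and moving the hall to this member improves the allocation in the Lorenz order once the terms $k/n^2$ are added. This contradicts Theorem~\ref{thm:pe}. So under uniformly random priorities she is served with probability at most
\[
\int_0^1(1-s^2)^N\,ds\le\int_0^\infty e^{-Ns^2}\,ds\le\frac1{\sqrt N}\le\frac2{\sqrt n}.
\]
For any other distribution over priority orders, assign the roles to the agents uniformly at random. The bound holds on average, and hence for some assignment of roles.
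\end{proof}

The same calculation applies to random serial dictatorship when the pairs prefer their studios to the hall. For these preferences PS gives the organist the hall with probability at least $\frac12$.

\subsection{Dichotomous Valuations with Complements}

\begin{proof}[Proof of Theorem~\ref{thm:complements}]
Let $M=\{g\}\cup([n]\times[n^3])$. A \emph{type} is a vector $v\in[n^3]^n$. An agent of type $v$ has value 1 for every set that contains $g$ or contains $B(v)=\{(r,v(r)):r\in[n]\}$, and value 0 for other sets. Two types \emph{conflict} if they agree in some coordinate, that is, if their sets $B(\cdot)$ intersect. Let $f^*$ be the valuation that has value 1 for sets containing $g$, and 0 otherwise. All these valuations are dichotomous.

Fix a deterministic truthful mechanism. For a profile of types, let $s_i\in\{0,1\}$ indicate whether agent $i$ would receive $g$ if she reported $f^*$. Then $s_i$ does not depend on the type of $i$. By truthfulness, if $s_i=1$ then $i$ has utility 1. So if $i$ and $j$ conflict and $s_i=s_j=1$, one of them receives $g$.

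Let $\mathcal{D}_k$ be the following distribution over profiles. Choose $k$ disjoint pairs of agents uniformly at random. Draw all types uniformly and independently, except that the two types of each pair are conditioned to agree in a uniformly random coordinate. Set $k=\lfloor n/4\rfloor$. Under $\mathcal{D}_{k+1}$, at most one of the chosen pairs receives $g$. Hence a random chosen pair $\{i,j\}$ has $\E[s_is_j]\le\frac1{k+1}\le\frac4n$.

We next remove the conditioning from this pair. Fix $i$, $j$ and the types of all other agents. Then $s_i=F(v_j)$ and $s_j=G(v_i)$ for some functions $F,G$ with values in $\{0,1\}$. For a uniform type $v$, let $F_r$ and $G_r$ be the conditional expectations of $F(v)$ and $G(v)$ given $v(r)$. By orthogonality, $\sum_r\mathrm{Var}(F_r)\le\mathrm{Var}(F)\le\frac14$, and likewise for $G$. The conditioning changes $\E[s_is_j]$ by $\frac1n\sum_r\mathrm{Cov}(F_r,G_r)$, which by the Cauchy--Schwarz inequality is at most $\frac1{4n}$ in absolute value.

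Without the conditioning, the profile is distributed as $\mathcal{D}_k$, and $i,j$ are two distinct random unpaired agents. For such agents, therefore, $\E[s_is_j]\le\frac5n$. Let $\bar s$ be the average of $s_i$ over the unpaired agents. There are at least $n/2$ of them, so under $\mathcal{D}_k$,
\[
\E[\bar s]^2\le\E[\bar s^2]\le\frac5n+\frac2n=\frac7n .
\]
The bound $\E[\bar s]\le\sqrt{7/n}$ is preserved when we average over the deterministic mechanisms that make up a universally truthful one.

With probability at least $1-\binom n2\frac n{n^3}\ge\frac12$, only the chosen pairs conflict. Hence there is a profile in which only these pairs conflict, together with an unpaired agent $i$ for whom $\Pr[s_i=1]\le2\sqrt{7/n}<6/\sqrt n$. Change the valuation of $i$ to $f^*$. Her expected utility is then less than $6/\sqrt n$. On the other hand, one can give $g$ to $i$, serve every other unpaired agent, and toss a coin for each pair. So all egalitarian utilities are at least $\frac12$.
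\end{proof}

\end{document}
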